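\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Rs}{\mathcal{S}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pto}{\overset{p}{\longrightarrow}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}

\title{\large\bfseries Total Distortion in Kernel Specification Tests: Sharp Bounds and a Central Limit Theorem for All Empirical Directional Components}
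\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kernel Conditional Moment (KCM) statistic is a sum of squared directional components, each computed from an estimated eigenfunction. Cui, Li and Song (2025) found the limit of the estimation error in one fixed component, assuming simple eigenvalues. We treat the infinite sequence of all errors. For every bounded kernel and every covariate distribution, with arbitrary multiplicities, we bound its mean squared norm at every sample size, and we prove a Hilbert space central limit theorem under a summability condition on the alternative. For regular polynomial and exponential spectra, the bound has the exact worst-case order, up to an additive term free of the sample size, and the condition is necessary and sufficient for the limit theorem to hold over all designs. For general spectra the condition contains a squared logarithm, which cannot be replaced by a function of smaller order. If the eigenfunctions have bounded fourth moments and the eigenvalues decay regularly like $j^{-\beta}$, the limit theorem holds for every square-integrable alternative when $\beta>2$, and fails for some alternative when $\beta<2$.
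\end{abstract}

\noindent\textbf{Keywords:} Empirical eigenbasis; Perturbation theory; Rademacher--Menshov inequality; Reproducing kernel Hilbert space; Specification test

\section{Introduction}

Suppose that a response $Y$ and a covariate $X\in\mathcal X\subset\mathbb R^d$ are linked by a parametric model
\[
Y=\mathcal M_{\theta_0}(X)+\varepsilon,\qquad m(x)=\E(\varepsilon\mid X=x).
\]
The null hypothesis of correct specification is $m(X)=0$ almost surely. Following \citet{bierens}, one can test it through a continuum of unconditional moments. The \textit{Kernel Conditional Moment} (KCM) test of \citet{muandet} takes these moments from a reproducing kernel Hilbert space (RKHS) with kernel $k$. Its statistic can be written as
\[
nT_n=\frac1n\sum_{\alpha,\alpha'=1}^n\varepsilon_\alpha k(x_\alpha,x_{\alpha'})\varepsilon_{\alpha'}
=\sum_{j\ge1}\Big(\frac1{\sqrt n}\boldsymbol\varepsilon^\top\hat e_j(\boldsymbol x)\Big)^2 .
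\]
Here $\hat e_j(\boldsymbol x)$ is the $j$-th eigenfunction of the empirical covariance operator, evaluated at the sample. It estimates a population eigenfunction $e_j$ with eigenvalue $\lambda_j$. The $j$-th \textit{directional component} therefore carries the error
\[
D_{n,j}=\frac1{\sqrt n}\boldsymbol\varepsilon^\top(\hat e_j-e_j)(\boldsymbol x).
\]

The main theorem of \citet[Theorem 2]{cls} describes this error for fixed $j$ and simple eigenvalues. It tends to zero under the null, and it has a centered Gaussian limit under a fixed alternative. An omnibus test, however, uses a growing number of components, so one needs to control $\sum_jD_{n,j}^2$. The expansions for fixed $j$ cannot simply be added up. They require the sampling error to be smaller than the eigengap $g_j$ at $\lambda_j$, and $g_j\to0$.

This paper gives a theory for the whole sequence $(D_{n,j})_{j\ge1}$. Let $b_j$ be the coefficients of $m$ in the orthonormal eigenfunctions of the kernel integral operator, and suppose that $k(x,x)\le\kappa$ and $\mathrm{Var}(\varepsilon\mid X)\le\sigma^2$. We prove that, for every $n$,
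\[
\E\sum_{j\ge1}D_{n,j}^2\le C\kappa\,\E m(X)^2+C\sum_{j\ge1}\Big(b_j^2+\frac{\sigma^2}n\Big)\min\{n\lambda_j,\kappa w_j\}.
\]
The constant is absolute. The weight $w_j$ depends only on the spectrum. It is of order $\lambda_j^2/g_j^2$ for regular spectra, and in general it exceeds this by at most the squared logarithm of an effective dimension. If $\sum_jw_jb_j^2<\infty$, the whole error sequence is asymptotically linear in norm and has a Gaussian limit. Lower bounds show that both the factor $\lambda_j^2/g_j^2$ and the squared logarithm are needed.

Limit theorems for finitely many eigenspaces go back to \citet{dpr} and, for kernel matrices, to \citet{kol}. \citet{kg} treat the entire sequence of eigen\textit{values} in $\ell^2$, and \citet{bbm} bound the decay of the empirical components. The closest finite-sample results are the relative and weighted perturbation bounds of \citet{jw}, \citet{wahl}, \citet{sw} and \citet{bp}. Our results differ from these in three ways. First, those bounds concern one eigenspace or a finite set of indices, and they are informative when a weighted perturbation is small. Ours include the infinitely many directions that are not estimated accurately. Second, adding up eigenvector bounds by the triangle inequality leads to an $\ell^1$ condition on $b$. We obtain an $\ell^2$ condition, although the errors in different eigenvectors are dependent. Third, we prove that our conditions are sharp. To our knowledge, no earlier result gives a central limit theorem for the full sequence of components. For a single eigenspace and well-behaved eigenfunctions, the cited bounds can be smaller than ours.

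Several ingredients are borrowed. The weighted event that separates the empirical eigenvalues is that of \citet{wahl}. The dyadic argument in Lemma~\ref{lem:rm} is the classical one of Rademacher and Menshov; see \citet{ks}. The example for the squared logarithm rests on triangular truncation of the Hilbert matrix, as in \citet{kp}.

Section~\ref{sec:rkhs} sets up the operators, and Section~\ref{sec:main} contains the main results. Section~\ref{sec:trunc} applies them to truncated statistics, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix. Two assumptions are in force throughout.

\begin{assumption}\label{as:data}
The pairs $(x_\alpha,\varepsilon_\alpha)$, $\alpha=1,\dots,n$, are independent copies of $(X,\varepsilon)$, and $\E\varepsilon^2<\infty$.
\end{assumption}

As in the theorem of \citet{cls}, this treats $\theta_0$ as known; see also Remark~\ref{rem:theta}.

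\begin{assumption}\label{as:kernel}
The kernel $k$ is measurable and positive definite, its RKHS is separable, and $k(x,x)\le\kappa$ for all $x$. Its integral operator has infinitely many positive eigenvalues.
\end{assumption}

Boundedness is also what \citet{cls} use to control the empirical covariance operator. We do not require simple eigenvalues or any rate of decay.

We write $\|\cdot\|$ and $\ip\cdot\cdot$ for the RKHS norm and inner product, and $\|\cdot\|_\op$ and $\|\cdot\|_\HS$ for the operator and Hilbert--Schmidt norms. The letters $C,c$ denote positive absolute constants. Constants hidden in $\lesssim$ and $\asymp$ may depend on the parameters of a stated decay or moment condition.

\section{Background on RKHS and Directional Components}\label{sec:rkhs}

Put $\xi=k(X,\cdot)$ and $\xi_\alpha=k(x_\alpha,\cdot)$, so that $\ip\xi h=h(X)$ and $\|\xi\|^2\le\kappa$. The covariance operator, its empirical version and their difference are
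\[
\Sigma=\E(\xi\otimes\xi),\qquad\hat\Sigma=\frac1n\sum_{\alpha=1}^n\xi_\alpha\otimes\xi_\alpha,\qquad\Delta=\hat\Sigma-\Sigma .
\]
Let $\lambda_1\ge\lambda_2\ge\dots>0$ be the positive eigenvalues of $\Sigma$, with orthonormal eigenfunctions $e_j$. The functions $\phi_j=e_j/\sqrt{\lambda_j}$ are the $L_2(\Pp)$-orthonormal eigenfunctions of the integral operator. We work in the closed span $\Hs$ of the $e_j$, which contains $\xi$ almost surely. Define
\[
b_j=\E[\varepsilon\phi_j(X)],\qquad\mu=\E(\varepsilon\xi)=\sum_j\sqrt{\lambda_j}\,b_je_j,\qquad
\hat\mu=\frac1n\sum_\alpha\varepsilon_\alpha\xi_\alpha,\qquad Z_n=\sqrt n(\hat\mu-\mu).
\]
By the central limit theorem in $\Hs$, $Z_n$ has a centered Gaussian limit $Z$.

Let $(\hat e_j)_{j\ge1}$ be an orthonormal eigenbasis of $\hat\Sigma$ in $\Hs$, with eigenvalues $\hat\lambda_1\ge\hat\lambda_2\ge\dots\ge0$. Denote the distinct values of the $\lambda_j$ by $\nu_1>\nu_2>\cdots$, and set
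\[
B_r=\{j:\lambda_j=\nu_r\},\qquad P_r=\sum_{j\in B_r}e_j\otimes e_j,\qquad\hat P_r=\sum_{j\in B_r}\hat e_j\otimes\hat e_j .
\]

A multiple eigenvalue does not determine its eigenfunctions, so the two bases must be aligned; cf.\ \citet{dk}. By the polar decomposition, $P_r\Hs$ has an orthonormal basis $(\tilde e_j)_{j\in B_r}$ for which the matrix $(\ip{\tilde e_i}{\hat e_j})_{i,j\in B_r}$ is symmetric and positive semidefinite. For a simple eigenvalue we take $\tilde e_j=e_j$, which is the usual sign convention $\ip{e_j}{\hat e_j}\ge0$. All choices are measurable functions of $\boldsymbol x=(x_1,\dots,x_n)$ and are otherwise arbitrary.

Let $\hat U$ be the unitary operator with $\hat U\tilde e_j=\hat e_j$ for all $j$. The estimation errors and the \textit{total estimation effect} are
\[
D_{n,j}=\frac1{\sqrt n}\boldsymbol\varepsilon^\top(\hat e_j-\tilde e_j)(\boldsymbol x),\qquad
D_n=\sum_{j\ge1}D_{n,j}\tilde e_j=\sqrt n(\hat U^*-I)\hat\mu .
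\]
For simple eigenvalues, $D_{n,j}$ is exactly the quantity of \citet{cls}, and convergence of $D_n$ in $\Hs$ is convergence of $(D_{n,j})_{j\ge1}$ in $\ell^2$. Since $\hat U^*-I=-\hat U^*(\hat U-I)$,
\begin{equation}\label{eq:swap}
\sum_{j\ge1}D_{n,j}^2=\|D_n\|^2=n\|(\hat U-I)\hat\mu\|^2 .
\end{equation}

\section{Estimation Effect from the Whole Eigensystem}\label{sec:main}

Three features of the spectrum enter the results:
\[
g_j=\min_{l:\lambda_l\ne\lambda_j}|\lambda_l-\lambda_j|,\qquad
M_j=\sum_{l\ge1}\frac{\lambda_l}{\lambda_j}\,\frac{g_j^2}{\max\{|\lambda_l-\lambda_j|,g_j\}^2},\qquad
N_j=\sum_{l\ge1}\min\Big\{1,\frac{\lambda_l}{\lambda_j}\Big\}.
\]
The first is the eigengap, and $g_j<\lambda_j$. The second measures how crowded the spectrum is around $\lambda_j$ on the scale of that gap. The third is an effective dimension. Both $M_j$ and $N_j$ are finite and at least one. Our weights are
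\begin{equation}\label{eq:w}
w_j=\frac{\lambda_j^2}{g_j^2}\,\min\{M_j,\ \log^2(\ee N_j)\}.
\end{equation}
The results of this section are built on the following inequality for the entire empirical eigenbasis.

\begin{theorem}\label{thm:key}
For every $n\ge1$ and every nonrandom $v\in\Hs$,
\[
\E\|(\hat U-I)v\|^2\le C\sum_{j\ge1}\ip v{e_j}^2\min\Big\{1,\frac{\kappa w_j}{n\lambda_j}\Big\}.
\]
\end{theorem}

\begin{remark}
The bound has the form one would get if the errors in different eigenfunctions were uncorrelated. No such property is assumed, and $\Delta$ is not required to be small.
\end{remark}

\subsection{Asymptotic Analysis of the Total Estimation Effect}

The influence function of the $j$-th error is
\[
\psi_j(x)=\sqrt{\lambda_j}\,\phi_j(x)\sum_{i:\lambda_i\ne\lambda_j}\frac{\lambda_i}{\lambda_j-\lambda_i}\,b_i\phi_i(x).
\]
It is bounded and has mean zero. Write $\psi(x)=\sum_j\psi_j(x)e_j$ when this series converges in $\Hs$.

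\begin{theorem}\label{thm:clt}
(i) For every $j$, $\ip{D_n}{e_j}=n^{-1/2}\sum_\alpha\psi_j(x_\alpha)+o_p(1)$. If $\sum_j\E\psi_j(X)^2=\infty$, then $\|D_n\|\pto\infty$.

(ii) If $\sum_jw_jb_j^2<\infty$, then $\E\|\psi(X)\|^2\le C\kappa\sum_jw_jb_j^2$ and
\begin{equation}\label{eq:clt}
\Big\|D_n-\frac1{\sqrt n}\sum_{\alpha=1}^n\psi(x_\alpha)\Big\|\pto0,\qquad
D_n\dto D\sim\mathcal N\big(0,\E[\psi(X)\otimes\psi(X)]\big)\quad\text{in }\Hs .
\end{equation}
In particular, under the null hypothesis $\sum_{j\ge1}D_{n,j}^2\pto0$, whatever the spectrum.
\end{theorem}

For simple eigenvalues, the first statement of (i) is Theorem~2 of \citet{cls}. Part (ii) strengthens it from one coordinate to all coordinates, in norm.

\begin{remark}
Take the Gaussian kernel and $X\sim\mathcal N(0,I_d)$, the main simulation design of \citet{cls}. Then $\nu_r=\nu_1\varrho^{r-1}$ for some $\varrho\in(0,1)$, with multiplicity $\binom{r+d-2}{d-1}$; see \citet[Section 4.3.1]{rw}. For $d\ge2$ the eigenvalues are not simple. Here $\lambda_j/g_j=1/(1-\varrho)$ and $N_j\asymp r^d\asymp j$ for $j\in B_r$. Hence \eqref{eq:clt} holds as soon as $\sum_jb_j^2\log^2j<\infty$, in every dimension.
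\end{remark}

\begin{remark}\label{rem:theta}
The proof of Theorem~\ref{thm:clt} uses the errors $\varepsilon_\alpha$ only through tightness of $Z_n$ in $\Hs$. The theorem therefore also applies when $\hat\mu$ is computed from estimated residuals, provided that $\sqrt n(\hat\mu-\mu)$ is still tight.
\end{remark}

Theorem~\ref{thm:clt} assumes nothing about the eigenfunctions. A moment condition on them can remove every restriction on the alternative.

\begin{theorem}\label{thm:mom}
Suppose that $\lambda_j-\lambda_{j+1}\asymp j^{-\beta-1}$ for all $j\ge1$ and some $\beta>1$, and that $\sup_j\E\phi_j(X)^4<\infty$.

(i) If $\sum_jj^{2-\beta}\log^3(\ee j)\,b_j^2<\infty$, then \eqref{eq:clt} holds. For $\beta>2$ this covers every $m\in L_2(\Pp)$.

(ii) If $s\ge0$ and $2s<2-\beta$, there is an alternative with $\sum_jj^{2s}b_j^2<\infty$ and $\|D_n\|\pto\infty$.
\end{theorem}

Thus the exponent $2-\beta$ is optimal for \textit{each} kernel and covariate distribution covered by the theorem.

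\subsection{Finite-Sample Analysis of the Total Estimation Effect}

\begin{theorem}\label{thm:finite}
If $\mathrm{Var}(\varepsilon\mid X)\le\sigma^2$, then for every $n\ge1$,
\[
\E\sum_{j\ge1}D_{n,j}^2\le C\kappa\,\E m(X)^2+C\sum_{j\ge1}\Big(b_j^2+\frac{\sigma^2}n\Big)\min\{n\lambda_j,\kappa w_j\}.
\]
Under the null hypothesis the right side equals $C\sigma^2\sum_j\min\{\lambda_j,\kappa w_j/n\}$.
\end{theorem}

Because $C$ is absolute, the kernel, the dimension and the alternative may all change with $n$. An unstable direction contributes at most a constant times $\lambda_j(nb_j^2+\sigma^2)$ to the sum, however small its eigengap is.

\subsection{Sharpness of the Bounds}

Fix a strictly decreasing, positive and summable sequence $\lambda$, a sequence $b\in\ell^2$, and $\sigma\ge0$. Put $\kappa=\sum_j\lambda_j$. Let $\mathcal C(\lambda,b,\sigma)$ be the class of kernels and laws of $(X,\varepsilon)$ with spectrum $\lambda$ for which
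\[
k(x,x)\equiv\kappa,\qquad m=\sum_j\pm b_j\phi_j\ \text{ for some signs},\qquad\mathrm{Var}(\varepsilon\mid X)=\sigma^2 .
\]

\begin{theorem}\label{thm:lower}
(i) If $\sum_jb_j^2\lambda_j^2/g_j^2=\infty$, then $\|D_n\|\pto\infty$ for some member of $\mathcal C(\lambda,b,\sigma)$.

(ii) If $\lambda_{j+1}\ge q\lambda_j$ for all $j$ and some $q>0$, there is $c_q>0$, depending only on $q$, such that for every $n$,
\[
\kappa\sum_jb_j^2+\sup_{\mathcal C(\lambda,b,\sigma)}\E\|D_n\|^2\ \ge\ c_q\sum_{j\ge1}\Big(b_j^2+\frac{\sigma^2}n\Big)\min\Big\{n\lambda_j,\frac{\kappa\lambda_j^2}{g_j^2}\Big\}.
\]

(iii) Let $\omega:[1,\infty)\to[1,\infty)$ satisfy $\omega(N)=o(\log^2N)$. There are a kernel and a law satisfying Assumptions~\ref{as:data} and~\ref{as:kernel}, with simple eigenvalues, such that
\[
\sum_jb_j^2\,\frac{\lambda_j^2}{g_j^2}\,\omega(N_j)<\infty\qquad\text{and}\qquad\|D_n\|\pto\infty .
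\]
\end{theorem}

Call a simple spectrum \textit{regular} if $\sup_jM_j<\infty$. For such spectra the upper and lower conditions coincide.

\begin{corollary}\label{cor:iff}
(i) If $\lambda$ is regular, then \eqref{eq:clt} holds throughout $\mathcal C(\lambda,b,\sigma)$ if and only if $\sum_jb_j^2\lambda_j^2/g_j^2<\infty$.

(ii) For any simple spectrum $\lambda$, \eqref{eq:clt} holds throughout $\mathcal C(\lambda,b,\sigma)$ for every $b\in\ell^2$ if and only if $\sup_j\lambda_{j+1}/\lambda_j<1$.

(iii) The two spectra below are regular. The table gives the condition in (i) and, for $n\ge2$, the exact order of $\sup_{\mathcal C(\lambda,0,1)}\E\|D_n\|^2$.
\begin{center}\normalfont
\begin{tabular}{lll}
\toprule
Spectrum & Necessary and sufficient condition & Order under the null\\
\midrule
$\lambda_j\propto j^{-\beta}$, $\beta>1$ & $\sum_jj^2b_j^2<\infty$ & $n^{-(\beta-1)/(\beta+2)}$\\[2pt]
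$\lambda_j\propto\exp(-\gamma j^{1/d})$, $\gamma>0$ & $\sum_jj^{2-2/d}b_j^2<\infty$ & $(\log n)^{3d-2}/n$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

\section{Consequences for Truncated Test Statistics}\label{sec:trunc}

The truncated statistic of \citet{cls} and its oracle version are
\[
T_{n,J}=\sum_{j\le J}\ip{\hat\mu}{\hat e_j}^2,\qquad T^o_{n,J}=\sum_{j\le J}\ip{\hat\mu}{\tilde e_j}^2 .
\]
Convergence in norm lets us handle all $J$ together. In particular, $J$ may be chosen from the same data.

\begin{corollary}\label{cor:trunc}
Let $J_n$ be any random integers with $J_n\pto\infty$.

(i) Under the null hypothesis, $\sup_{J\ge1}n|T_{n,J}-T^o_{n,J}|\pto0$ and $nT_{n,J_n}\dto\|Z\|^2$.

(ii) Under the conditions of Theorem~\ref{thm:clt}(ii) or Theorem~\ref{thm:mom}(i),
\[
\sup_{J\ge J_n}\sqrt n\,|T_{n,J}-T^o_{n,J}|\pto0 .
\]
If the eigenvalues are also simple, and $(Z,D)$ is the joint Gaussian limit of $(Z_n,D_n)$, then in $\ell^\infty$
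\[
\Big(\sqrt n\Big[T_{n,J}-\sum_{j\le J}\lambda_jb_j^2\Big]\Big)_{J\ge1}\dto\Big(2\sum_{j\le J}\sqrt{\lambda_j}\,b_j\ip{Z+D}{e_j}\Big)_{J\ge1}.
\]
\end{corollary}

There is no upper limit on the growth of $J_n$. By comparison, the stability condition $\|\Delta\|_\op<g_j/2$ leads \citet{cls} to truncation levels of order $\log n$ for smooth radial kernels with $d=1$. Under the conditions of (ii), eigenfunction estimation affects the statistic to first order only when $J$ stays bounded. The reason is that $\hat U$ moves mass between components but preserves their sum of squares.

\section{Conclusion}\label{sec:concl}

We have studied the estimation errors of all directional components jointly. The findings can be summarized in three points.
\begin{enumerate}
\item The total squared error obeys an explicit bound at every sample size, for every bounded kernel and every covariate distribution.
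\item The whole error sequence is asymptotically Gaussian when $\sum_jw_jb_j^2<\infty$. Over all designs with a given regular spectrum this condition is also necessary, and over general spectra its squared logarithm is optimal.
\item Under regular polynomial decay and bounded fourth moments, the threshold for the limit theorem to cover all alternatives is $\beta=2$.
\end{enumerate}
Some questions are left open: (i) the exact condition for a given irregular spectrum, where our necessary and sufficient weights may differ by the factor $\log^2(\ee N_j)$; (ii) the boundary case $\beta=2$; (iii) the exact finite-sample order for a specific kernel and a continuous covariate, since Theorem~\ref{thm:lower} is a worst-case statement proved with discrete designs.

\newpage
\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Useful Lemmas}

Write $g_{[r]},M_{[r]},N_{[r]}$ for the common values of $g_j,M_j,N_j$ on $B_r$, and $v_r=P_rv$ for $v\in\Hs$. Call $v$ \textit{finite} if only finitely many $v_r$ are nonzero. Define
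\[
a_r=\frac{\kappa\nu_r}{ng_{[r]}^2},\qquad
\Rs_r=\sum_{s\ne r}\frac{P_s}{\nu_s-\nu_r},\qquad
W_r=\sum_s\frac{P_s}{\max\{|\nu_s-\nu_r|,g_{[r]}\}^{1/2}},
\]
and let $G_r$ be the event $\|W_r\Delta W_r\|_\op\le1/4$. Independence gives $\E\|\Delta\|_\HS^2\le\kappa^2/n$. It also gives, for nonrandom $h$ and a nonrandom bounded operator $A$,
\begin{equation}\label{eq:var}
\E\|A\Delta h\|^2\le\frac1n\E\big[\|A\xi\|^2h(X)^2\big],\qquad\E\|\Delta h\|^2\le\frac\kappa n\ip{\Sigma h}h .
\end{equation}
We drop the index $r$ in the proofs of the first three lemmas. Part (i) of the first is a variant of Lemma~2 in \citet{wahl}.

\begin{lemma}\label{lem:sep}
(i) On $G_r$, $|\hat\lambda_l-\nu_r|\le g_{[r]}/4$ for $l\in B_r$, and $|\hat\lambda_l-\nu_r|\ge3g_{[r]}/4$ for $l\notin B_r$.

(ii) $\Pp(G_r^c)\le16n^{-1}\E\|W_r\xi\|^4\le16a_rM_{[r]}$, and $\Pp(G_r^c)\le70a_r\log(16N_{[r]})$.
\end{lemma}

\begin{proof}
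(i) On $G_r$ we have $\varphi_-(\Sigma)\preceq\hat\Sigma\preceq\varphi_+(\Sigma)$, where $\varphi_\pm(t)=t\pm\frac14\max\{|t-\nu|,g\}$. Both functions are increasing. Apply the min--max principle to the span of $e_1,\dots,e_l$ and to the closed span of $e_l,e_{l+1},\dots$. This gives $\varphi_-(\lambda_l)\le\hat\lambda_l\le\varphi_+(\lambda_l)$, and (i) follows.

(ii) We have $\E\|W\Delta W\|_\HS^2\le n^{-1}\E\|W\xi\|^4$. Also $\|W\xi\|^4=\ip\xi{W^2\xi}^2\le\kappa\|W^2\xi\|^2$ and $\E\|W^2\xi\|^2=\nu M/g^2$. Markov's inequality gives the first bound.

For the second we use Theorem~7.7.1 of \citet{tropp}. It states that, if $Y$ is a sum of independent centered symmetric matrices with norms at most $L$, and $\E Y^2\preceq V$, then for $t\ge\|V\|_\op^{1/2}+L/3$,
\[
\Pp(\lambda_{\max}(Y)\ge t)\le\frac{4\tr V}{\|V\|_\op}\exp\Big(-\frac{t^2/2}{\|V\|_\op+Lt/3}\Big).
\]
Each summand of $\pm W\Delta W$ is a difference of two positive operators of norm at most $\kappa/(ng)\le a$, so we take $L=a$. We can take $V=\kappa(ng)^{-1}W\Sigma W$. The eigenvalue of $V$ at $e_l$ is at most $a\min\{2,\lambda_l/\nu\}$, and it equals $a$ for $l\in B_r$. Hence $a\le\|V\|_\op\le2a$ and $\tr V\le2aN$.

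Suppose that $a\le1/100$. Apply the inequality with $t=1/4$ and both signs to the compressions onto the span of $e_1,\dots,e_p$, and let $p\to\infty$. The result is $\Pp(G_r^c)\le16N\ee^{-1/(70a)}$. Now use $\min\{1,K\ee^{-x}\}\le(\log K)/x$, valid for $K\ge\ee$ and $x>0$. If $a>1/100$, the asserted bound exceeds one.
\end{proof}

\begin{lemma}\label{lem:align}
For $v\in P_r\Hs$,
\[
\|P_r(\hat U-I)v\|=\|(\hat U-\hat P_r)v\|\le\|(I-\hat P_r)v\|=\|(I-P_r)\hat Uv\| .
\]
\end{lemma}

\begin{proof}
By the alignment, $A=P\hat UP$ is self-adjoint and $0\preceq A\preceq P$. Since $\hat P=\hat UP\hat U^*$, we have $\hat Pv=\hat UAv$. The first two norms therefore equal $\|v-Av\|$, and the last two equal $(\|v\|^2-\|Av\|^2)^{1/2}$. Finally, $(1-t)^2\le1-t^2$ on $[0,1]$.
\end{proof}

The next lemma is the classical first-order expansion, written for $\hat U$.

\begin{lemma}\label{lem:first}
$\|(\hat U-I+\Rs_r\Delta)P_r\|_\op\le10\|\Delta\|_\op^2/g_{[r]}^2$.
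\end{lemma}

\begin{proof}
Let $\delta=\|\Delta\|_\op/g$. Weyl's inequality gives $\|(\hat\Sigma-\nu)\hat P\|_\op\le\|\Delta\|_\op$. From $\Rs(\Sigma-\nu)=I-P$ we get
\[
(I-P)\hat P=\Rs(\hat\Sigma-\nu)\hat P-\Rs\Delta\hat P .
\]
So $\|(I-P)\hat P\|_\op\le2\delta$, and $\Rs(\hat\Sigma-\nu)\hat P=\Rs(I-P)\hat P(\hat\Sigma-\nu)\hat P$ has norm at most $2\delta^2$.

Take a unit vector $v\in P\Hs$ and put $u=\hat Uv\in\hat P\Hs$. Lemma~\ref{lem:align} gives $\|u-v\|\le4\delta$. With $A$ as in its proof, $\|P(u-v)\|\le\|P-A^2\|_\op=\|(I-P)\hat UP\|_\op^2\le4\delta^2$. Insert these bounds in
\[
u-v+\Rs\Delta v=P(u-v)+\Rs(\hat\Sigma-\nu)u-\Rs\Delta(u-v).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:rm}
Let $h_1,\dots,h_R$ be nonrandom, with $\ip{\Sigma h_i}{h_l}=0$ for $i\ne l$. Let $F_1\succeq\dots\succeq F_R$ be orthogonal projections, which may depend on the data. Then
\[
\E\Big\|\sum_{i=1}^RF_i\Delta h_i\Big\|^2\le9\sum_{i=1}^R(1+\log_2i)^2\,c_i,\qquad c_i=\frac\kappa n\ip{\Sigma h_i}{h_i}.
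\]
\end{lemma}

\begin{proof}
Put $h_i=0$ for $i>R$, and $Y_A=\sum_{i\in A}\Delta h_i$. By \eqref{eq:var}, $\E\|Y_A\|^2\le\sum_{i\in A}c_i$. The projections $\Pi_p=F_p-F_{p+1}$, with $F_{R+1}=0$, are mutually orthogonal. Hence $\|\sum_iF_i\Delta h_i\|^2=\sum_{p\le R}\|\Pi_pY_{[1,p]}\|^2$. For $2^q\le p<2^{q+1}$ write
\[
Y_{[1,p]}=Y_{[1,R]}-Y_{[2^q,R]}+Y_{[2^q,p]} .
\]
Let $\mathcal A_q$ be the family of dyadic subintervals of $\{2^q,\dots,2^{q+1}-1\}$. The interval $[2^q,p]$ is a disjoint union of at most $q+1$ of them. By the Cauchy--Schwarz and Bessel inequalities,
\[
\sum_p\|\Pi_pY_{[1,p]}\|^2\le3\|Y_{[1,R]}\|^2+3\sum_q\|Y_{[2^q,R]}\|^2+3\sum_q(q+1)\sum_{A\in\mathcal A_q}\|Y_A\|^2 .
\]
An index $i\in[2^q,2^{q+1})$ lies in $q+1$ intervals of the second sum and in $q+1$ members of $\mathcal A_q$. Taking expectations proves the lemma.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:key}}

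We prove that, for finite $v$,
\begin{align}
\E\|(\hat U-I)v\|^2&\le C\sum_ra_rM_{[r]}\|v_r\|^2,\label{eq:A}\\
\E\|(\hat U-I)v\|^2&\le C\sum_ra_r\log^2(\ee N_{[r]})\|v_r\|^2.\label{eq:B}
\end{align}
Both extend to all $v$, because $\|\hat U-I\|_\op\le2$. The theorem then follows on splitting $v$ into three parts, according to which of $1$, $a_rM_{[r]}$ and $a_r\log^2(\ee N_{[r]})$ is smallest.

Let $\mathcal G$ be the random set of $r$ for which $G_r$ occurs. Put $v'=\sum_{r\in\mathcal G}v_r$ and $v''=v-v'$. By Lemma~\ref{lem:sep}(ii), $\E\|v''\|^2=\sum_r\Pp(G_r^c)\|v_r\|^2$ is bounded by the right sides of both \eqref{eq:A} and \eqref{eq:B}.

\medskip\noindent\textit{Step 1: proof of \eqref{eq:A}.} We have $\|(\hat U-I)v''\|\le2\|v''\|$ and
\[
(\hat U-I)v'=\sum_{r\in\mathcal G}P_r(\hat U-I)v_r+\sum_{r\in\mathcal G}(I-P_r)\hat Uv_r .
\]
Define
\begin{equation}\label{eq:Xi}
\Xi=\sum_{l\ge1}\Big(\sum_{r\in\mathcal G:\,l\notin B_r}|\ip{e_l}{\hat Uv_r}|\Big)^2 .
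\end{equation}
The second sum has squared norm at most $\Xi$. The terms of the first sum are orthogonal, so by Lemma~\ref{lem:align} its squared norm is at most $\sum_{r\in\mathcal G}\|(I-P_r)\hat Uv_r\|^2\le\Xi$. Thus
\begin{equation}\label{eq:split}
\|(\hat U-I)v\|^2\le8\Xi+8\|v''\|^2 .
\end{equation}

Fix $l$, and let $r\in\mathcal G$ with $l\notin B_r$. By Lemma~\ref{lem:sep}(i), $\hat\Sigma-\lambda_l$ is invertible on $\hat P_r\Hs$, and the inverse has norm at most $2/|\nu_r-\lambda_l|$. Since $(\hat\Sigma-\lambda_l)\hat P_re_l=\hat P_r\Delta e_l$ and $\hat Uv_r\in\hat P_r\Hs$,
\[
|\ip{e_l}{\hat Uv_r}|\le\|\hat P_re_l\|\,\|v_r\|\le\frac{2\|\hat P_r\Delta e_l\|\,\|v_r\|}{|\nu_r-\lambda_l|}.
\]
Apply the Cauchy--Schwarz inequality in $r$, and use $\sum_r\|\hat P_r\Delta e_l\|^2=\|\Delta e_l\|^2$. This removes the empirical eigenfunctions from the bound:
\[
\Xi\le4\sum_l\|\Delta e_l\|^2\sum_{r:\,l\notin B_r}\frac{\|v_r\|^2}{(\nu_r-\lambda_l)^2}.
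\]
By \eqref{eq:var}, $\E\|\Delta e_l\|^2\le\kappa\lambda_l/n$. So $\E\Xi\le4\sum_ra_rM_{[r]}\|v_r\|^2$, which proves \eqref{eq:A}.

\medskip\noindent\textit{Step 2: reduction of \eqref{eq:B}.} The intervals $I_r=(\nu_r-g_{[r]}/2,\ \nu_r+g_{[r]}/2]$ are disjoint. Let $\hat Q_r=\one_{I_r}(\hat\Sigma)$. On $G_r$ we have $\hat Q_r=\hat P_r$. Put $f_r(t)=(t-\nu_r)^{-1}$ for $t\notin I_r$, and $f_r=0$ on $I_r$. Because $(\hat\Sigma-\nu_r)v_r=\Delta v_r$, we always have $(I-\hat Q_r)v_r=f_r(\hat\Sigma)\Delta v_r$. Hence
\[
(\hat U-I)v=\sum_{r\in\mathcal G}(\hat U-\hat P_r)v_r+\sum_{r\notin\mathcal G}(\hat U-\hat Q_r)v_r-\sum_rf_r(\hat\Sigma)\Delta v_r .
\]
The terms of the first sum lie in the orthogonal spaces $\hat P_r\Hs$. By Lemma~\ref{lem:align}, its squared norm is at most $\sum_r\|f_r(\hat\Sigma)\Delta v_r\|^2$. Since $|f_r|\le2/g_{[r]}$, this has mean at most $4\sum_ra_r\|v_r\|^2$. The second sum has norm at most $2\|v''\|$, because the $\hat Q_r$ are mutually orthogonal. It remains to bound the third sum.

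\medskip\noindent\textit{Step 3: random thresholds.} Let $\rho_r$ be the signed measure on $(0,\infty)$ with density $(\tau-\nu_r)^{-2}\one\{\tau\notin I_r\}$ and an atom of mass $-2/g_{[r]}$ at each endpoint of $I_r$. Direct integration gives, for $t\ge0$,
\[
f_r(t)=\int\one\{t\le\tau\}\,\rho_r(d\tau),\qquad
\|\rho_r\|:=|\rho_r|((0,\infty))=\frac8{g_{[r]}}-\frac1{\nu_r}\in\Big[\frac7{g_{[r]}},\frac8{g_{[r]}}\Big].
\]
Draw $\tau_r$ from $|\rho_r|/\|\rho_r\|$, independently of each other and of the data. Let $\zeta_r=-1$ if $\tau_r$ is an endpoint of $I_r$, and $\zeta_r=1$ otherwise. Then
\[
\sum_rf_r(\hat\Sigma)\Delta v_r=\E_\tau\sum_r\one_{[0,\tau_r]}(\hat\Sigma)\,\Delta\big(\zeta_r\|\rho_r\|v_r\big).
\]
Condition on the thresholds, and order the nonzero terms by decreasing $\tau_r$. The position of $r$ is at most $\pi_r=\#\{s:\tau_s\ge\tau_r\}$. Jensen's inequality and Lemma~\ref{lem:rm} give
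\begin{equation}\label{eq:pi}
\E\Big\|\sum_rf_r(\hat\Sigma)\Delta v_r\Big\|^2\le C\sum_ra_r\|v_r\|^2\,\E\log^2(\ee\pi_r).
\end{equation}

Note that $\|\rho_s\|\ge7/\nu_s$ and that the closure of $I_s$ lies in $(\nu_s/2,2\nu_s)$. For $t\ge2\nu_s$ we have $|\rho_s|([t,\infty))\le2/t$. For $u\le1/2$ we have $|\rho_s|((0,u\nu_s])\le4u/\nu_s$. Therefore, for all $t,u>0$,
\[
\Pp(\tau_s\ge t)\le2\min\{1,\nu_s/t\},\qquad\Pp(\tau_s\le u\nu_s)\le2u .
\]
For $u\le1$, the expected number of $s$ with $\tau_s\ge u\nu_r$ is thus at most $2N_{[r]}/u$. For $y\ge1$, Markov's inequality with $u=y^{-1/2}$ gives
\[
\Pp(\pi_r\ge yN_{[r]})\le2u+\frac2{uy}=\frac4{\sqrt y}.
\]
So $\log(\pi_r/N_{[r]})$ has an exponential upper tail, and $\E\log^2(\ee\pi_r)\le C\log^2(\ee N_{[r]})$. With \eqref{eq:pi}, this proves \eqref{eq:B}.\qed

\subsection{Proof of Theorem \ref{thm:clt}}

(i) For $j\in B_r$ we have $\psi_j(x)=-e_j(x)(\Rs_r\mu)(x)$. Thus $|\psi_j|\le\kappa\|\mu\|/g_j$ and $\E\psi_j(X)=-\ip{\Rs_r\mu}{\Sigma e_j}=0$. By Lemma~\ref{lem:first} and $\hat\mu\pto\mu$,
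\[
\ip{D_n}{e_j}=\sqrt n\ip{\hat\mu}{(\hat U-I)e_j}=-\sqrt n\ip{\Rs_r\mu}{\Delta e_j}+o_p(1)=\frac1{\sqrt n}\sum_\alpha\psi_j(x_\alpha)+o_p(1).
\]
The first $J$ coordinates therefore converge jointly to $\mathcal N(0,\Gamma_J)$, where $\tr\Gamma_J=\sum_{j\le J}\E\psi_j(X)^2$. Hence
\[
\limsup_n\E\exp(-\|D_n\|^2)\le\det(I+2\Gamma_J)^{-1/2}\le(1+2\tr\Gamma_J)^{-1/2}.
\]
If $\tr\Gamma_J\to\infty$, the left side is zero, and so $\|D_n\|\pto\infty$.

(ii) We prove a slightly more general statement. Suppose that numbers $u_j\ge0$ satisfy
\begin{equation}\label{eq:u}
n\,\E\|(\hat U-I)v\|^2\le\|v\|_u^2:=\sum_ju_j\ip v{e_j}^2\quad\text{for all }n\text{ and }v,\qquad\text{and}\qquad\|\mu\|_u<\infty .
\end{equation}
Then $\E\|\psi(X)\|^2\le\|\mu\|_u^2$, and \eqref{eq:clt} holds. For part (ii), Theorem~\ref{thm:key} supplies $u_j=C\kappa w_j/\lambda_j$.

For finite $v$, define $\psi^v(X)=\sum_rv_r(X)\Rs_r\xi$ and $L_n^v=n^{-1/2}\sum_\alpha\psi^v(x_\alpha)$. Since $\Rs_r\Sigma v_r=0$, the bounded random element $\psi^v(X)$ is centered, and $L_n^v=\sqrt n\sum_r\Rs_r\Delta v_r$. Lemma~\ref{lem:first} gives
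\begin{equation}\label{eq:fin}
\sqrt n(\hat U-I)v+L_n^v\pto0 .
\end{equation}
So $\sqrt n(\hat U-I)v$ has a Gaussian limit with second moment $\E\|\psi^v(X)\|^2$. Second moments are lower semicontinuous under weak convergence, and \eqref{eq:u} yields $\E\|\psi^v(X)\|^2\le\|v\|_u^2$.

Let $\mu^p=\sum_{r\le p}P_r\mu$. By linearity, $\psi^{\mu^p}(X)$ is a Cauchy sequence in mean square. For $j\in B_r$, its $j$-th coordinate is $-e_j(X)(\Rs_r\mu^p)(X)$, which tends to $\psi_j(X)$. The limit is therefore $\psi(X)$. It is centered, $\E\|\psi(X)\|^2\le\|\mu\|_u^2$, and $\E\|\psi(X)-\psi^{\mu^p}(X)\|^2\le\|\mu-\mu^p\|_u^2$.

Put $L_n=n^{-1/2}\sum_\alpha\psi(x_\alpha)$. Uniformly in $n$,
\[
\E\big\|\sqrt n(\hat U-I)(\mu-\mu^p)+L_n-L_n^{\mu^p}\big\|^2\le4\|\mu-\mu^p\|_u^2 .
\]
Use \eqref{eq:fin} with $v=\mu^p$, and then let $p\to\infty$. This shows that $\sqrt n(\hat U-I)\mu+L_n\pto0$.

Next, Theorem~\ref{thm:key} and dominated convergence give $\|(\hat U^*-I)v\|=\|(\hat U-I)v\|\pto0$ for every fixed $v$. A finite net and the bound $\|\hat U^*-I\|_\op\le2$ make this uniform on compact sets. Hence $(\hat U^*-I)Y_n\pto0$ for every tight sequence $Y_n$, even one that depends on the data. Finally,
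\[
D_n-L_n=-\hat U^*\big[\sqrt n(\hat U-I)\mu+L_n\big]+(\hat U^*-I)(L_n+Z_n)\pto0 .
\]
The central limit theorem for $L_n$ completes the proof of \eqref{eq:clt}. Under the null, $b=0$ and $\psi=0$.\qed

\subsection{Proof of Theorem \ref{thm:mom}}

The eigenvalues are simple, so blocks and indices coincide. Let $\kappa_4=\sup_j\E\phi_j(X)^4$ and $\mathbf r_j=\tr(W_j^2\Sigma)$; the latter is the relative rank of \citet{jw}. Summing the gaps gives $\lambda_j\asymp j^{-\beta}$, $g_j\asymp\lambda_j/j$ and
\begin{equation}\label{eq:poly}
|\lambda_l-\lambda_j|\asymp\max\{\lambda_l,\lambda_j\}\frac{|l-j|}{\max\{l,j\}},\qquad\text{whence}\quad\mathbf r_j\lesssim j\log(\ee j).
\end{equation}

(i) We verify \eqref{eq:u} with $u_j\asymp j^2\log^3(\ee j)$. It is enough to consider finite $v$. Since $\E[\phi_i(X)^2\phi_l(X)^2]\le\kappa_4$, Lemma~\ref{lem:sep}(ii) and \eqref{eq:var} give
\begin{equation}\label{eq:four}
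\Pp(G_j^c)\le16\kappa_4\mathbf r_j^2/n,\qquad\E\|W_j\Delta e_l\|^2\le\kappa_4\mathbf r_j\lambda_l/n .
\end{equation}
The first bound controls $v''$ in \eqref{eq:split}, so only $\Xi$ remains.

We use the contraction argument of \citet[Lemma 5]{wahl}. On $G_j$, let $y=W_j^{-1}\hat e_j$, and apply $W_j$ to the identity $(\Sigma-\lambda_j)\hat e_j=(\hat\lambda_j-\lambda_j)\hat e_j-\Delta\hat e_j$. This yields
\[
\|(I-P_j)y\|\le\tfrac14g_j\|W_j^2y\|+\|W_j\Delta W_jy\|\le\tfrac12\|y\| .
\]
As $\|P_jy\|\le\sqrt{g_j}$, we get $\|y\|\le2\sqrt{g_j}$. For $l\ne j$ we have $(\hat\lambda_j-\lambda_l)\ip{e_l}{\hat e_j}=\ip{W_j\Delta e_l}y$ and $|\hat\lambda_j-\lambda_l|\ge|\lambda_j-\lambda_l|/2$. Together with \eqref{eq:four}, this gives
\[
\big(n\,\E[\ip{e_l}{\hat e_j}^2\one_{G_j}]\big)^{1/2}\lesssim\frac{\sqrt{g_j\mathbf r_j\lambda_l}}{|\lambda_j-\lambda_l|}\lesssim H_{lj}\,j\log^{3/2}(\ee j),\qquad
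H_{lj}=\frac{\sqrt{\lambda_j\lambda_l}}{|\lambda_j-\lambda_l|\,j\log(\ee j)} .
\]
Set $H_{jj}=0$. Minkowski's inequality in \eqref{eq:Xi} gives
\[
n\,\E\Xi\lesssim\sum_l\Big(\sum_jH_{lj}\,j\log^{3/2}(\ee j)\,|\ip v{e_j}|\Big)^2 .
\]

It suffices to show that $H$ is bounded on $\ell^2$. For $j/2\le l\le2j$, \eqref{eq:poly} gives $H_{lj}\lesssim1/(|l-j|\log(\ee j))$. This part of $H$ has bounded row and column sums. Elsewhere $H_{lj}\lesssim H'_{lj}:=j^{-1}\min\{l/j,j/l\}^{\beta/2}$. Because $\beta>1$, we have $\sum_lH'_{lj}l^{-1/2}\lesssim j^{-1/2}$ and $\sum_jH'_{lj}j^{-1/2}\lesssim l^{-1/2}$. Schur's test applies to both parts.

(ii) Let $L=\lceil2\kappa_4\rceil$. For any set $A$ of $L$ consecutive indices,
\[
L^2\le\E\Big(\sum_{j\in A}\phi_j(X)^2\Big)^2\le L\kappa_4+\sum_{i\ne j\in A}\E[\phi_i(X)^2\phi_j(X)^2].
\]
So some pair $i\ne j$ in $A$ has $\E[\phi_i(X)^2\phi_j(X)^2]\ge1/2$. For $m=i^{-s}\phi_i$ this gives
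\[
\E\psi_j(X)^2\ge\frac{i^{-2s}\lambda_j\lambda_i^2}{2(\lambda_j-\lambda_i)^2}\gtrsim i^{2-\beta-2s}.
\]
Consider the linear maps $b\mapsto\psi_j$ from the Hilbert space with squared norm $\sum_ii^{2s}b_i^2$ into $L_2(\Pp)$. Each is bounded, and the last display shows that their norms are unbounded in $j$. By the uniform boundedness principle, some $b$ in this space has $\sup_j\E\psi_j(X)^2=\infty$. Apply Theorem~\ref{thm:clt}(i).\qed

\subsection{Proof of Theorem \ref{thm:finite}}

Let $\bar\mu=n^{-1}\sum_\alpha m(x_\alpha)\xi_\alpha$. Given $\boldsymbol x$, the element $\hat\mu-\bar\mu$ is centered with covariance at most $\sigma^2\hat\Sigma/n$. By \eqref{eq:swap},
\begin{equation}\label{eq:dec}
\E\|D_n\|^2\le n\,\E\|(\hat U-I)\bar\mu\|^2+\sigma^2\,\E\|(\hat U-I)\hat\Sigma^{1/2}\|_\HS^2 ,
\end{equation}
with equality if $\mathrm{Var}(\varepsilon\mid X)=\sigma^2$. Since $n\E\|\bar\mu-\mu\|^2\le\kappa\E m(X)^2$, Theorem~\ref{thm:key} bounds the first term by
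\[
8\kappa\,\E m(X)^2+C\sum_jb_j^2\min\{n\lambda_j,\kappa w_j\}.
\]
For the second term,
\[
\|(\hat U-I)\hat\Sigma^{1/2}\|_\HS^2\le2\sum_j\lambda_j\|(\hat U-I)e_j\|^2+8\sum_j\|(\hat\Sigma^{1/2}-\sqrt{\lambda_j})e_j\|^2 .
\]
By Theorem~\ref{thm:key}, the first sum has mean at most $C\sum_j\min\{\lambda_j,\kappa w_j/n\}$. The inequality $(\sqrt t-\sqrt\lambda)^2\le\min\{t+\lambda,(t-\lambda)^2/\lambda\}$ bounds the $j$-th term of the second sum by
\[
\min\{\ip{\hat\Sigma e_j}{e_j}+\lambda_j,\ \|\Delta e_j\|^2/\lambda_j\}.
\]
This has mean at most $\min\{2\lambda_j,\kappa/n\}$. Since $w_j\ge1$, the theorem follows.\qed

\subsection{Proof of Theorem \ref{thm:lower}}

In each construction $X$ takes integer values. We specify an orthonormal basis $(\phi_j)$ of $L_2(\Pp)$ and put $k(x,x')=\sum_j\lambda_j\phi_j(x)\phi_j(x')$. The error $\varepsilon$ is $m(X)$ plus $\sigma$ times an independent random sign.

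\medskip\noindent\textit{Two paired designs.} Partition the indices either as $\{1,2\},\{3,4\},\dots$ or as $\{1\},\{2,3\},\{4,5\},\dots$. To a pair $B=\{j,j'\}$ assign two atoms of probability $p_B/2$ each, where $p_B=(\lambda_j+\lambda_{j'})/\kappa$. The two eigenfunctions of the pair take the values $p_B^{-1/2}(1,1)$ and $p_B^{-1/2}(1,-1)$ on these atoms, and vanish elsewhere. To the singleton assign one atom of probability $\lambda_1/\kappa$ and its normalized indicator. Then $k(x,x)\equiv\kappa$.

Call $j$ \textit{matched} if its partner $j'$ satisfies $|\lambda_j-\lambda_{j'}|=g_j$. Every $j$ is matched in at least one of the two designs.

\medskip\noindent(i) If $j$ is matched and $g_j\le\lambda_j/2$, then $\lambda_{j'}\ge\lambda_j/2$ and
\[
\E\psi_{j'}(X)^2=\frac{\lambda_{j'}\lambda_j^2b_j^2}{g_j^2\,p_B}\ge\frac\kappa3\,\frac{\lambda_j^2b_j^2}{g_j^2}.
\]
The indices with $g_j>\lambda_j/2$ contribute at most $4\sum_jb_j^2$ to the divergent series. Hence $\sum_j\E\psi_j(X)^2=\infty$ in one of the two designs, and Theorem~\ref{thm:clt}(i) applies.

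\medskip\noindent(ii) Let $n_B$ and $s_B$ be the sum and the difference of the sample counts of the two atoms of $B$. The operator $\hat\Sigma$ is block diagonal, with blocks
\[
\hat\Sigma_B=\frac1{np_B}\begin{pmatrix}\lambda_jn_B&\sqrt{\lambda_j\lambda_{j'}}\,s_B\\ \sqrt{\lambda_j\lambda_{j'}}\,s_B&\lambda_{j'}n_B\end{pmatrix},\qquad\tr\hat\Sigma_B=\frac{\kappa n_B}n .
\]
If $n_B\ge1$, this block has distinct eigenvalues. Its eigenvectors are the coordinate axes rotated through an angle of size $\vartheta_B<\pi/4$, where
\[
\tan2\vartheta_B=\chi_B\frac{|s_B|}{n_B},\qquad\chi_B=\frac{2\sqrt{\lambda_j\lambda_{j'}}}{|\lambda_j-\lambda_{j'}|}.
\]
Set $\vartheta_B=0$ for the singleton and when $n_B=0$.

The projection $u_B$ of a unit eigenvector $u$ of $\hat\Sigma$ onto a block is zero or an eigenvector of $\hat\Sigma_B$. So, if $B(j)$ is the block containing $j$,
\[
\|u-e_j\|^2\ge1-\|u_{B(j)}\|^2\cos^2\vartheta_{B(j)}\ge\max\Big\{\sin^2\vartheta_{B(j)},\ \sum_B\|u_B\|^2\sin^2\vartheta_B\Big\}.
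\]
This holds for $u=\hat e_j$, however the empirical eigenvalues are ordered. In particular,
\[
\|(\hat U-I)\hat\Sigma^{1/2}\|_\HS^2=\sum_j\hat\lambda_j\|\hat e_j-e_j\|^2\ge\frac\kappa n\sum_Bn_B\sin^2\vartheta_B .
\]
Give the $b_j$ independent random signs. The average of $\|(\hat U-I)\mu\|^2$ over the signs is $\sum_j\lambda_jb_j^2\|\hat e_j-e_j\|^2$. Moreover, $\|(\hat U-I)\bar\mu\|^2\ge\frac12\|(\hat U-I)\mu\|^2-4\|\bar\mu-\mu\|^2$. The case of equality in \eqref{eq:dec} now gives, for each of the two designs,
\begin{equation}\label{eq:low}
4\kappa\sum_jb_j^2+\sup_{\mathcal C(\lambda,b,\sigma)}\E\|D_n\|^2\ge\frac12\sum_jn\lambda_jb_j^2\,\E\sin^2\vartheta_{B(j)}+\frac{\sigma^2}n\sum_B\kappa\,\E[n_B\sin^2\vartheta_B].
\end{equation}

Let $j$ be matched and $B=B(j)$. Then $q\lambda_j\le\lambda_{j'}\le2\lambda_j$, so $\lambda_j\le\kappa p_B\le3\lambda_j$ and $\chi_B^2\ge4q\lambda_j^2/g_j^2\ge4q$. Given $n_B\ge1$, the variable $s_B$ is a sum of $n_B$ independent signs. By the Paley--Zygmund inequality, $s_B^2\ge n_B/2$ with probability at least $1/12$. Since $\sin^2\vartheta\ge\frac18\min\{1,\tan^22\vartheta\}$,
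\[
\E(\sin^2\vartheta_B\mid n_B)\ge\frac{c\,\chi_B^2}{\chi_B^2+n_B}\qquad\text{when }n_B\ge1 .
\]
The size-biased version of the binomial variable $n_B$ has mean at most $1+np_B$. Jensen's inequality therefore gives
\[
\kappa\,\E[n_B\sin^2\vartheta_B]\ge\frac{c\,\kappa\,np_B\,\chi_B^2}{\chi_B^2+1+np_B}\ge c_q\min\{n\lambda_j,\kappa\lambda_j^2/g_j^2\}.
\]
If $n\lambda_j\ge\kappa$, then $np_B\ge1$ and $\Pp(1\le n_B\le4np_B)\ge1-\ee^{-1}-1/4$. In that case
\[
n\lambda_j\,\E\sin^2\vartheta_B\ge c\min\{n\lambda_j,\chi_B^2\lambda_j/p_B\}\ge c_q\min\{n\lambda_j,\kappa\lambda_j^2/g_j^2\}.
\]
The indices with $n\lambda_j<\kappa$ contribute at most $\kappa\sum_jb_j^2$ to $\sum_jb_j^2\min\{n\lambda_j,\kappa\lambda_j^2/g_j^2\}$. Adding \eqref{eq:low} over the two designs proves (ii).

\medskip\noindent(iii) For an $R\times R$ matrix $A$, let $\mathcal L(A)$ have entries $A_{il}\one\{l\le i\}$. By Hilbert's inequality, the matrix $A$ with entries $1/(\pi(i-l))$ off the diagonal and zeros on it is a contraction. Testing on the constant vector gives $\|\mathcal L(A)\|_\op\ge(\log R-1)/\pi$. Every real contraction is a convex combination of orthogonal matrices. So, for $R\ge8$, there are an orthogonal matrix $O$ and a vector $z\in\mathbb R^R$ with
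\[
\sum_lz_l^2=\frac1{\log^2R},\qquad\sum_i\Big(\sum_{l\le i}O_{il}z_l\Big)^2\ge\frac1{4\pi^2}.
\]

Choose integers $R_t\ge8$, $t\ge1$, with $R_{t+1}\ge2R_t$ and $\omega(N)\le2^{-t}\log^2R_t$ for $R_t\le N\le8R_t$. We describe group $t$, writing $R=R_t$ and $h=h_t=2^{-t}/R_t$. It has $2R$ atoms $(i,\pm)$, $1\le i\le R$, each of probability $h/2$. Its eigenfunctions vanish on the other groups. With $O$ and $z$ as above, and $1\le l\le R$, they and their eigenvalues are
\begin{align*}
\phi_{t,l}(i,\pm)&=h^{-1/2}O_{il},&\lambda_{t,l}&=h(1+\eta^{2l}),\\
\phi'_{t,l}(i,\pm)&=\pm h^{-1/2}\one\{i=l\},&\lambda'_{t,l}&=h(1+\eta^{2l+1}).
\end{align*}
The number $\eta=\eta_t\in(0,1/2)$ is chosen below. Over all groups, these functions form an orthonormal basis, and $k(x,x)\le4$.

The eigenvalues of group $t$ lie in $(h_t,2h_t)$, and $h_{t+1}\le h_t/4$. So all eigenvalues are simple, and the gap at $\lambda_{t,l}$ is $g_{t,l}=h\eta^{2l}(1-\eta)$. For an index $j$ in group $t$,
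\[
R_t\le N_j\le\sum_{s\le t}2R_s+\sum_{s>t}4R_sh_s/h_t\le8R_t .
\]
Give $m$ the coefficient $z_lg_{t,l}/\lambda_{t,l}$ on $\phi_{t,l}$, and the coefficient zero on $\phi'_{t,l}$. Group $t$ then contributes at most $2^{-t}$ to $\sum_jb_j^2(\lambda_j/g_j)^2\omega(N_j)$. This series converges, and in particular $m\in L_2(\Pp)$.

The influence function attached to $\phi'_{t,i}$ has second moment
\[
\frac{\lambda'_{t,i}}h\Big(\sum_l\frac{g_{t,l}}{\lambda_{t,l}-\lambda'_{t,i}}\,O_{il}z_l\Big)^2,\qquad\text{where}\quad
\frac{g_{t,l}}{\lambda_{t,l}-\lambda'_{t,i}}=\frac{\eta^{2l}(1-\eta)}{\eta^{2l}-\eta^{2i+1}}\longrightarrow\one\{l\le i\}
\]
as $\eta\to0$. Choose $\eta_t$ so small that these second moments add up to at least $1/(8\pi^2)$ over $i$. Then $\sum_j\E\psi_j(X)^2=\infty$, and Theorem~\ref{thm:clt}(i) gives $\|D_n\|\pto\infty$.\qed

\subsection{Proof of Corollary \ref{cor:iff}}

Part (i) follows from Theorems~\ref{thm:clt}(ii) and~\ref{thm:lower}(i). For a simple spectrum,
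\[
M_j=1+\frac{g_j^2}{\lambda_j^2}\sum_{l\ne j}\frac{\lambda_j\lambda_l}{(\lambda_j-\lambda_l)^2},\qquad
\frac{\lambda_j\lambda_l}{(\lambda_j-\lambda_l)^2}\le\frac1{\log^2(\lambda_l/\lambda_j)} .
\]

(ii) If $\sup_j\lambda_{j+1}/\lambda_j<1$, then $\lambda_j/g_j$ is bounded and $|\log(\lambda_l/\lambda_j)|\gtrsim|l-j|$. So $w_j$ is bounded. Otherwise $\lambda_j/g_j$ is unbounded, and Theorem~\ref{thm:lower}(i) applies to some $b\in\ell^2$.

(iii) In the two cases $\lambda_j/g_j\asymp j$ and $\lambda_j/g_j\asymp j^{1-1/d}$. For $l\le2j$ we have $|\log(\lambda_l/\lambda_j)|\gtrsim|l-j|g_j/\lambda_j$. For $l>2j$ the summands are $\lesssim\lambda_l/\lambda_j$, and they add up to $O(j)$ and $O(1)$ respectively. Hence $M_j$ is bounded.

The ratios $\lambda_{j+1}/\lambda_j$ are bounded below. By Theorems~\ref{thm:finite} and~\ref{thm:lower}(ii), the supremum under the null has order $\sum_j\min\{\lambda_j,\lambda_j^2/(ng_j^2)\}$. The two terms in the minimum cross at $J\asymp n^{1/(\beta+2)}$ and at $J\asymp(\log n)^d$ respectively. The sums are of order $J^3/n$ and $J^{3-2/d}/n$, which are the entries of the table.\qed

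\subsection{Proof of Corollary \ref{cor:trunc}}

Let $\tilde Q_J$ be the projection onto the closed span of $\{\tilde e_j:j>J\}$. Since $\hat U^*\hat\mu=\hat\mu+n^{-1/2}D_n$ has the same norm as $\hat\mu$,
\[
T_{n,J}-T^o_{n,J}=\|\tilde Q_J\hat\mu\|^2-\|\tilde Q_J\hat U^*\hat\mu\|^2=-\frac2{\sqrt n}\ip{\tilde Q_J\hat\mu}{D_n}-\frac1n\|\tilde Q_JD_n\|^2 .
\]
Also, $\tilde Q_J$ is dominated by the nonrandom projection $\sum_{r:\nu_r\le\lambda_{J+1}}P_r$, which tends to zero uniformly on compact sets as $J\to\infty$. Hence $\tilde Q_{J_n}Y_n\pto0$ for every tight sequence $Y_n$.

Under the null, $\sqrt n\hat\mu=Z_n$, so $\sup_Jn|T_{n,J}-T^o_{n,J}|\le2\|Z_n\|\|D_n\|+\|D_n\|^2\pto0$. Moreover, $nT^o_{n,J_n}=\|Z_n\|^2-\|\tilde Q_{J_n}Z_n\|^2\dto\|Z\|^2$. This proves (i).

In (ii), $\|D_n\|=O_p(1)$ and $\sup_{J\ge J_n}\|\tilde Q_J\hat\mu\|=\|\tilde Q_{J_n}\hat\mu\|\pto0$, which gives the first claim. For simple eigenvalues, $\sqrt n(\hat U^*\hat\mu-\mu)=Z_n+D_n$ yields
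\[
\sup_J\Big|\sqrt n\Big[T_{n,J}-\sum_{j\le J}\lambda_jb_j^2\Big]-2\sum_{j\le J}\sqrt{\lambda_j}\,b_j\ip{Z_n+D_n}{e_j}\Big|\le\frac{\|Z_n+D_n\|^2}{\sqrt n}.
\]
By \eqref{eq:clt} and the central limit theorem in $\Hs\times\Hs$, the pair $(Z_n,D_n)$ converges jointly. The linear term is a continuous map from $\Hs$ to $\ell^\infty$, so the second claim follows.\qed

\end{document}
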